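# Sparse Portfolios in Equilibrium: A Cube-Root Law for Mispricing in Gaussian Factor Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether sparse portfolios remain nearly efficient once prices adjust to the investors who hold them. The market has $N$ Gaussian assets with known covariance. Each investor learns expected returns from a private sample of length $T$ and holds at most $k$ assets. Supply has a diffuse, unobserved component whose risk is at most $\rho$. An equilibrium with optimizing investors exists. Consider an approximate factor model with evenly spread loadings and supply shocks at least comparable to average holdings. If $k\to\infty$ and $k^2\gtrsim N\rho^2T\log(eN/k)$, then every equilibrium, linear or not, leaves mispricing whose Sharpe ratio is of order
$$\big(\rho N^2/(Tk\log(eN/k))\big)^{1/3}.$$
For strict factor models with isotropic shocks, we obtain the exact constant in an explicit range of parameters. With strong factors, supplies and shocks of order $1/N$ per asset, $k,T\to\infty$ and $T\log(eN/k)=O(N)$, sparse portfolios are asymptotically efficient if and only if $Tk\log(eN/k)\gg N^{3/2}$.

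**Keywords:** Sparse portfolios; estimation risk; market equilibrium; price impact; factor models.

**JEL classification:** G11, G12, G14, C58, D83.

## 1 Introduction

An investor with a short return history protects herself by responding little to it. She shrinks her estimates and leaves most assets out of her portfolio. Prices, however, stay in line with risk only because investors respond when they do not. This paper asks: *how complex must portfolios be for the market in which they are held to be efficient?*

The question is raised by Chen, Deng, Quaini and Yuan (2026), henceforth CDQY. They show that, under a factor model of strength $\zeta\in(0,1]$, an estimated portfolio of $k$ assets approaches the maximal Sharpe ratio whenever $N^{1-\zeta}\ll k\ll T/\log N$. They conclude that sparsity is rational without any trading friction. Their analysis takes expected returns as given and assumes that pricing errors are negligible. The usual equilibrium support for small pricing errors comes from informed investors who can hold every asset (Dybvig, 1983; Grinblatt and Titman, 1983). If sparsity is rational, those investors may be absent.

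We therefore let market clearing determine expected returns. Investors keep the mean–variance objective and the cardinality constraint of CDQY, and they are given the covariance matrix. As in Grossman and Stiglitz (1980), supply contains a shock that they do not observe. In our leading case the shock is so small that informed, unconstrained investors would price it at a vanishing Sharpe ratio.

**Preview of results.** We first prove a frontier that holds for every covariance matrix and every $k$-sparse rule with finite variance. If the supply shock is diffuse, mispricing and estimation noise cannot both be small (Theorem 1). The reason is that the number of holdings limits the total price elasticity of demand.

We then let investors choose their rules optimally. An equilibrium exists (Proposition 1). Suppose that factor loadings are evenly spread, that the shock is at least comparable to average holdings, and that $k\to\infty$ with $k^2\gtrsim N\rho^2T\log(eN/k)$. Then in every equilibrium the Sharpe ratio of the mispricing is of order

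$$
R_*=\left(\frac{\rho N^2}{T d_k}\right)^{1/3}.
$$

Here $d_k$ is explicit, with $d_N=N$ and $d_k\sim2k\log(N/k)$ for $k\ll N$. Under a strict factor model with isotropic shocks, and in a slightly narrower range, the constant is exactly one and all equilibria have the same linear prices to first order (Theorem 2).

This yields a threshold (Theorem 3). In the CDQY scaling, with $\min(k,T)\gg N^{1-\zeta}$ and $T\log(eN/k)=O(N)$, investors attain the maximal Sharpe ratio asymptotically if and only if

$$
Tk\log(eN/k)\gg N^{2-\zeta/2}. \tag{1}
$$

For a single investor facing given prices, a shorter history is a reason to hold fewer assets. For the market, a shorter history requires more holdings. Moreover, the market can be inefficient even though no individual gains more than a vanishing amount by dropping her constraint (Proposition 2).

Our equilibrium is in the tradition of Hellwig (1980) and Admati (1985), who construct linear equilibria with dispersed information. For $k=N$ and Gaussian supply, the cube root can be found by their method of guessing a linear price (Remark 1). That method is unavailable under a cardinality constraint. It also says nothing about nonlinear equilibria, which such models can have (Pálvölgyi and Venter, 2015; see Breon-Drish, 2015, for uniqueness among continuous equilibria in a one-asset class). Levy (1978) and Merton (1987) study equilibrium with limited holdings, but their investors know the moments of the assets they hold. Equilibrium among agents who act on finite samples is studied for games by Salant and Cherry (2020).

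The closest work on high-dimensional learning is Da, Nagel and Xiu (2024). They find the best Sharpe ratio that a learner can extract from a given distribution of alphas, and conclude that large alphas can survive. We determine how large the alphas must be for the market to clear, and how this depends on $k$. Martin and Nagel (2022) and Chen, Kelly and Malamud (2025) study the price effects of learning about cash flows, and Davis, Kargar and Li (2023) study why asset demand is inelastic. We know of no earlier characterization of equilibrium mispricing when holdings are both limited and selected from data.

Section 2 defines the economy. Section 3 states the results, and Section 4 concludes. Appendix A collects notation, and Appendix B contains the proofs.

## 2 Framework and Equilibrium

### 2.1 Framework

Excess returns are $r\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^N$. The matrix $\Sigma\succ0$ is fixed and known, and $\mu$ is determined by prices. The Sharpe ratio of a portfolio is $\theta(w)=w^\top\mu/\sqrt{w^\top\Sigma w}$. Its maximum is $\theta^*$, and its maximum subject to $\|w\|_0\le k$ is $\theta_k^*$.

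There is a unit mass of investors. We measure positions in units of risk tolerance, so risk aversion equals one. The supply they must hold is $x=\bar x+\xi$, where $\bar x$ is known and $\xi$ is not observed. Write $X=\Sigma^{1/2}\xi$, and let $\mathbb B(s)$ be the centered Euclidean ball of radius $s$.

**Assumption 1** (Diffuse supply shock). *For some $\rho>0$ and $\nu\in(0,1]$, $\|X\|\le\rho$ almost surely, and $X$ has a density bounded by $1/\operatorname{vol}\mathbb B(\nu\rho)$.*

The uniform law on $\mathbb B(\rho)$ has $\nu=1$. An isotropic Gaussian, conditioned on a thin shell of probability tending to one, has $\nu\to1$.

Independent shocks are also covered, after truncation. Let the $\xi_i$ be uniform on $[-\varsigma,\varsigma]$, conditioned on $\xi^\top\Sigma\xi$ being at most twice its mean. If $\operatorname{tr}\Sigma=O(N)$ and $\lambda_{\min}(\Sigma)\gtrsim1$, then $\rho\asymp\varsigma\sqrt N$ and $\nu$ is bounded away from zero.

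### 2.2 Sparse Rules and Market Clearing

Each investor observes her own sample $r_1,\dots,r_T$. Given $(x,\mu)$, the sample is i.i.d. $\mathcal N(\mu,\Sigma)$. A *$k$-sparse rule* is a possibly randomized function $W$ of the sample such that $\|W\|_0\le k$ and $\mathbb E_\mu\|W\|^2<\infty$ for every $\mu$. It may depend on $\Sigma$, on $\bar x$, and on the law of $(x,\mu)$.

A joint law of $(x,\mu)$, with the given law of $x$, *clears the market* for $W$ if

$$
\mathbb E_\mu W=x\qquad\text{almost surely.} \tag{2}
$$

An *equilibrium* is a rule and a market-clearing law with $\mathbb E\|\mu\|^2<\infty$, such that the rule maximizes expected out-of-sample utility

$$
\mathbb E\big[W^\top\mu-\tfrac12W^\top\Sigma W\big]
$$

among all $k$-sparse rules, taking that law as given. We do not require $\mu$ to be a linear, continuous or even deterministic function of $x$.

To interpret the model, write a return as a payoff minus a price. An investor sees prices and $T$ private draws of the payoff. If she has no prior information about the level of mean payoffs, only the differences are informative, and these form her sample. Only (2) is used below. The results therefore also apply to investors who share one history, provided that their demand equals supply on average over histories.

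**Proposition 1** (Existence). *Under Assumption 1, an equilibrium exists for every $\Sigma\succ0$, $T\ge1$ and $1\le k\le N$.*

### 2.3 Mispricing and Estimation Noise

Define

$$
\bar u=\Sigma^{1/2}\bar x,\qquad u=\Sigma^{-1/2}\mu-\bar u,\qquad Z=\Sigma^{1/2}(W-\bar x),
$$

and

$$
\bar\theta=\|\bar u\|,\qquad R=\|u\|,\qquad V=\mathbb E_\mu\|Z\|^2 .
$$

The *mispricing* $R$ is the Sharpe ratio of the pricing errors $\mu-\Sigma\bar x$. The *estimation noise* $V$ is the average squared tracking error of an investor relative to $\bar x$. Both are functions of $\mu$, and hence random.

Market clearing reads $\mathbb E_\mu Z=X$. An investor's utility falls short of the full-information optimum by $\frac12\|Z-u\|^2$. If investors knew $\mu$ and were unconstrained, we would have $u=Z=X$ and $R\le\rho$. Any mispricing beyond $\rho$ is due to estimation and sparsity.

## 3 Estimation and Efficiency in Equilibrium

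### 3.1 A Frontier for All Portfolio Rules

The first result uses neither optimality nor factor structure.

**Theorem 1** (Equilibrium frontier). *Let Assumption 1 hold. For every $\Sigma\succ0$, every $k$-sparse rule, every law that clears the market for it, and all $s,v>0$,*

$$
\mathbb P(R\le s,\ V\le v)\le\left(\frac{s\sqrt{7\,v\,Tk\log(eN/k)}}{\nu\rho N}\right)^{N}.
$$

A rule responds to expected returns only by responding to the sample, and so also to sampling error. A sparse rule obtains little response per unit of noise. Its demand therefore maps a small set of prices into a set of supplies with very little volume, and the realized supply almost always lies outside that set.

**Corollary 1.** *In the setting of Theorem 1, with probability at least $1-2^{-N}$,*

$$
\tfrac12\mathbb E_\mu\|Z-u\|^2\ \ge\ \frac{\nu\rho N}{22\sqrt{Tk\log(eN/k)}}-\frac{\rho^2}{2}.
$$

This covers the cardinality-constrained plug-in rule of CDQY, which has finite second moments when $T>k+4$.

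### 3.2 Mispricing under Optimal Rules

We now consider sequences of economies with an approximate factor structure. The factor covariance is absorbed into the loading matrix $B\in\mathbb R^{N\times L}$, whose rows are $B_i^\top$.

**Assumption 2** (Approximate factor structure). *For a constant $K\ge1$ independent of $N$, $\Sigma=BB^\top+\Sigma_0$, the eigenvalues of $\Sigma_0$ lie in $[1/K,K]$, and*

$$
\max_i\Sigma_{ii}\le K,\qquad \max_iB_i^\top(B^\top B)^{-1}B_i\le K/N,\qquad \|\bar x\|\le K\rho,\qquad \nu\ge 1/K .
$$

The second displayed condition spreads the loadings evenly and implies $L\le K$. It does not restrict factor strength. The third says that the supply shock is at least comparable to average holdings.

Let $g_1$ be standard normal, and let $z_p$ satisfy $\mathbb P(|g_1|>z_p)=p$. Set

$$
H(p)=\mathbb E\big[g_1^2\mathbf 1\{|g_1|>z_p\}\big],\qquad d_k=N\,H(k/N).
$$

Since $H'(p)=z_p^2$, the function $H$ is increasing and concave, with $H(0)=0$ and $H(1)=1$. Also $H(p)\sim2p\log(1/p)$ as $p\to0$. Hence $k\le d_k\le N$ and $d_k\asymp k\log(eN/k)$. Define

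$$
R_*=\left(\frac{\rho N^2}{Td_k}\right)^{1/3},\qquad R_0=\left(\frac{kN}{Td_k}\right)^{1/2},\qquad \delta=\frac{R_*}{R_0}.
$$

The scale $R_0\asymp\sqrt{N/(T\log(eN/k))}$ is the level at which diffuse mispricing starts to affect which assets are selected. The condition $\delta=O(1)$ is equivalent to $k^2\gtrsim N\rho^2T\log(eN/k)$.

**Theorem 2** (Cube-root law). *Let Assumptions 1 and 2 hold, let $k\to\infty$, and take any sequence of equilibria.*

*(a) We have*

$$
R\gtrsim_p\min(R_*,R_0),\qquad \mathbb ER=O\big(R_*\max(1,\delta^2)\big),\qquad \mathbb EV=O\big(\rho R_*\max(1,\delta^2)\big).
$$

*In particular, $R\asymp_pR_*$ whenever $\delta=O(1)$.*

*(b) Suppose also that $\Sigma_0$ is diagonal, $\nu\to1$, and $\rho\ll R_*\ll R_0$. Then*

$$
\frac R{R_*}\xrightarrow{p}1,\qquad \frac V{\rho R_*}\xrightarrow{p}1,\qquad \Big\|u-\frac{R_*}{\rho}X\Big\|=o_p(R_*).
$$

Part (b) says that, to first order, every equilibrium has

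$$
\mu\approx\Sigma\bar x+\left(\frac{N^2}{\rho^2Td_k}\right)^{1/3}\Sigma\xi .
$$

The multiplier on $\Sigma\xi$ would equal one with informed, unconstrained investors. Here it diverges.

Two inequalities drive the proof. If mispricing is $zR_*$, investors must bear noise of at least $z^{-2}\rho R_*$ to clear the market. Any one of them can also secure a payoff of $z^4\rho R_*$ with a shrunken best-subset rule. The premium available to cover both is at most $2z\rho R_*$. The resulting inequality $z^{-2}+z^4\le2z$ holds only at $z=1$.

**Remark 1** (The dense linear case). Let $k=N$ and $X\sim\mathcal N(0,\rho^2I/N)$, and guess $u=mX$. The optimal rule shrinks the sample estimate of $u$ by the factor $Tm^2\rho^2/(N+Tm^2\rho^2)$. Clearing requires this factor to equal $1/m$. For large $m$ this gives $m^3\approx N/(T\rho^2)$, in agreement with part (b).

**Remark 2** (Magnitude). In the range of part (b), sparsity multiplies mispricing by $H(k/N)^{-1/3}$. If investors hold one percent of the assets, then $H\approx0.085$. Mispricing is then about $2.3$ times its level with dense investors, and its square is about $5.2$ times as large.

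### 3.3 Sharpe Ratio Losses and Comparative Statics

Under exact factor pricing, $\bar x=\Sigma^{-1}B\mu_f$. If the eigenvalues of $B^\top B$ are of order $N^\zeta$ and $\|\mu_f\|\asymp1$, the Woodbury identity gives $\bar\theta\asymp1$ and $\|\bar x\|\asymp N^{-\zeta/2}$. We take the shock to be of the same size as holdings. For $\zeta=1$, this is order $1/N$ per asset.

**Assumption 3** (Large-market scaling). *For a fixed $\zeta\in(0,1]$,*

$$
\bar\theta\asymp1,\qquad \rho\asymp N^{-\zeta/2},\qquad \min(k,T)\gg N^{1-\zeta},\qquad T\log(eN/k)=O(N).
$$

**Theorem 3** (Efficiency threshold). *Let Assumptions 1–3 hold, and take any sequence of equilibria.*

*(a) The Sharpe ratio loss satisfies*

$$
\theta^*-\theta(W)=(1+o_p(1))\Big(\sqrt{\bar\theta^2+R^2}-\bar\theta\Big),\qquad \min(1,R)\asymp_p\min(1,R_*).
$$

*Hence $\theta^*-\theta(W)\xrightarrow{p}0$ if and only if (1) holds.*

*(b) Under the additional conditions of Theorem 2(b), $R$ can be replaced by $R_*$ in the loss formula. If moreover $k\ll N$, the efficiency loss $\theta^*-\theta_k^*$ satisfies the same formula.*

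When $R_*=O(1)$, the loss is thus of order

$$
\left(\frac{N^{2-\zeta/2}}{Tk\log(eN/k)}\right)^{2/3}.
$$

This rate decreases in $k$ and has no interior minimum. In the setting of part (b) with $k\ll N$, almost all of the loss is efficiency loss in the sense of CDQY. It depends on $T$ because prices do.

Under Assumptions 1–3, the threshold has three consequences.

- Dense investors achieve efficiency if and only if $T\gg N^{1-\zeta/2}$.
- Investors who respect the CDQY bound $k\ll T/\log N$ need $T\gg N^{1-\zeta/4}$.
- Let $k\asymp(N^{1-\zeta}\sqrt{T/\log N})^{2/3}$, the size suggested by CDQY, and let $N^{1-\zeta}\log N\ll T\le N/\log N$. Then $Tk\log(eN/k)=O(N^{2-2\zeta/3})$, so no sequence of equilibria is efficient.

These statements do not contradict the theorems of CDQY. They show when the premise of negligible pricing errors fails in a market of sparse investors.

### 3.4 Individual and Collective Costs of Sparsity

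One might expect investors to abandon a constraint with such effects. They can have almost no reason to do so.

**Proposition 2** (Individual cost). *Let Assumptions 1 and 2 hold, with $k\to\infty$ and $\delta=O(1)$. In any equilibrium, an investor who alone is freed from the cardinality constraint gains $O(\delta^2R_*^2)$ in expected utility.*

For example, under Assumption 3 take $\zeta=1$, $T\asymp N^{0.9}$ and $k\asymp N^{0.6}/\log N$. This lies inside the CDQY window. The Sharpe ratio loss is of order one in every equilibrium, yet dropping the constraint is worth only $O(N^{-0.1}\log N)$ to an individual. If everyone drops it, the loss falls to order $N^{-4/15}$.

The threshold (1) also reflects incentives. If investors could be assigned a rule, less would be needed.

**Proposition 3** (Assigned rules). *Under Assumptions 1–3, there exist $k$-sparse rules and market-clearing laws with $\mathbb E_\mu\|Z-u\|^2\xrightarrow{p}0$ if and only if $Tk\log(eN/k)\gg N^{2-\zeta}$.*

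Between $N^{2-\zeta}$ and $N^{2-\zeta/2}$, an efficient market of sparse investors is feasible, but no equilibrium delivers it.

## 4 Concluding Remarks

The number of holdings controls an investor's exposure to estimation error. It also controls how much she responds to prices. Accounting for both effects gives a cube-root law for mispricing and a necessary and sufficient condition for efficiency, valid across all equilibria of the model.

The model assumes Gaussian returns, a known covariance matrix, and investors whose only information about the supply shock comes from returns. Within it, we have not determined the order of $R$ when $\delta\to\infty$, or the exact constant when idiosyncratic risks are correlated. Neither is needed for the threshold (1).

## References

Admati, A. R. (1985). A noisy rational expectations equilibrium for multi-asset securities markets. *Econometrica* 53.

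Breon-Drish, B. (2015). On existence and uniqueness of equilibrium in a class of noisy rational expectations models. *Review of Economic Studies* 82.

Chen, J., G. Deng, A. Quaini and M. Yuan (2026). The estimation–efficiency frontier in sparse portfolios. Working paper.

Chen, Z., B. Kelly and S. Malamud (2025). Limits to (machine) learning. arXiv:2512.12735.

Da, R., S. Nagel and D. Xiu (2024). The statistical limit of arbitrage. NBER Working Paper 33070.

Davis, C., M. Kargar and J. Li (2023). Why is asset demand inelastic? Working paper.

Dybvig, P. H. (1983). An explicit bound on individual assets' deviations from APT pricing in a finite economy. *Journal of Financial Economics* 12.

Evans, L. C. and R. F. Gariepy (2015). *Measure Theory and Fine Properties of Functions*. CRC Press.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* 3.

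Grinblatt, M. and S. Titman (1983). Factor pricing in a finite economy. *Journal of Financial Economics* 12.

Grossman, S. J. and J. E. Stiglitz (1980). On the impossibility of informationally efficient markets. *American Economic Review* 70.

Hellwig, M. F. (1980). On the aggregation of information in competitive markets. *Journal of Economic Theory* 22.

Judge, G. G. and M. E. Bock (1978). *The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics*. North-Holland.

Levy, H. (1978). Equilibrium in an imperfect market: A constraint on the number of securities in the portfolio. *American Economic Review* 68.

Martin, I. and S. Nagel (2022). Market efficiency in the age of big data. *Journal of Financial Economics* 145.

Merton, R. C. (1987). A simple model of capital market equilibrium with incomplete information. *Journal of Finance* 42.

Pálvölgyi, D. and G. Venter (2015). Multiple equilibria in noisy rational expectations economies. Working paper.

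Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Salant, Y. and J. Cherry (2020). Statistical inference in games. *Econometrica* 88.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9.

## A Notation

The norm $\|\cdot\|$ is Euclidean. The space $\mathbb R^A$ consists of vectors supported on $A$, and $P_E$ is the orthogonal projection onto a subspace $E$. We write $a\ll b$ if $a/b\to0$, and $Y\gtrsim_pY'$ if $Y'/Y=O_p(1)$. The relation $Y\asymp_pY'$ means that this holds in both directions. Constants $c,C>0$ depend only on the constants in the assumptions. A subscript indicates further dependence.

Set $\eta=\sqrt{Td_k}/N$ and $\tau=N\rho^2/k$. Then

$$
\eta^2R_*^3=\rho,\qquad \eta^2R_0^2=k/N,\qquad \tau=\delta^2\rho R_* . \tag{3}
$$

Up to a term that does not depend on the rule, twice the expected utility equals the *payoff* $\mathbb E[2\langle Z,u\rangle-\|Z\|^2]$. Given the law of $\mu$, let $J_k$ be the supremum of the payoff over $k$-sparse rules. In an equilibrium, (2) gives

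$$
J_k+\mathbb EV=2\,\mathbb E\langle X,u\rangle\le2\rho\,\mathbb ER. \tag{4}
$$

Under Assumption 2 we rescale the assets so that $\Sigma_0$ has unit diagonal. This preserves sparsity, rotates $\bar u,u,Z,X$ by a common orthogonal matrix, and preserves the assumptions with a larger $K$. Let $\Omega=I+BB^\top$, and let the columns of $U$ be an orthonormal basis of the range of $B$. The rows of $U$ have squared norm at most $K/N$, and

$$
\Omega^{-1/2}=I-UMU^\top\quad\text{for some }0\preceq M\preceq I. \tag{5}
$$

If $\Sigma_0$ is diagonal, then $\Sigma=\Omega$.

## B Proofs

### B.1 The Frontier

Let $g=\sqrt T\,\Sigma^{-1/2}(\widehat\mu-\mu)\sim\mathcal N(0,I)$, where $\widehat\mu$ is the sample mean. The first lemma combines the Gaussian covariance formula, in the spirit of Stein (1981), with the volume argument familiar from the Alexandrov–Bakelman–Pucci estimate.

**Lemma 1.** *Let Assumption 1 and (2) hold. Suppose that $\mathbb E_\mu\langle Z,Og\rangle\le\Lambda$ for every orthogonal matrix $O$ and every $\mu$ at which $V\le v$. Then*

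$$
\mathbb P(R\le s,\ V\le v)\le\big(s\sqrt T\Lambda/(\nu\rho N)\big)^N .
$$

*Proof.* Regard $f(u)=\mathbb E_\mu Z$ and $V$ as functions of $u$. The sample laws form an exponential family with score $\sqrt T g$, and $Z$ is integrable at every parameter. Hence $f$ is smooth and $Df(u)=\sqrt T\,\mathbb E_\mu[Zg^\top]$. The sum of the singular values of $Df(u)$ equals

$$
\max_O\operatorname{tr}(O^\top Df(u))=\sqrt T\max_O\mathbb E_\mu\langle Z,Og\rangle .
$$

By the arithmetic–geometric mean inequality, $|\det Df|\le(\sqrt T\Lambda/N)^N$ on $S=\{u:\|u\|\le s,\ V(u)\le v\}$.

The area formula (Evans and Gariepy, 2015, Section 3.3) gives $\operatorname{vol}f(S)\le\int_S|\det Df|$ for every $C^1$ map, injective or not. If $u\in S$, market clearing puts $X$ in $f(S)$. By Assumption 1, this event has probability at most $(\sqrt T\Lambda/N)^N\operatorname{vol}\mathbb B(s)/\operatorname{vol}\mathbb B(\nu\rho)$. ∎

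*Proof of Theorem 1.* The vector $Z$ always lies in one of the $\binom Nk$ spaces $E_A=\Sigma^{1/2}\mathbb R^A+\mathbb R\bar u$ with $|A|=k$. Each has dimension at most $k+1$. Since $\mathbb Ee^{\chi_j^2/4}=2^{j/2}$, Jensen's inequality gives

$$
\mathbb E\max_A\|P_{E_A}Og\|^2\le4\log\Big(\tbinom Nk2^{(k+1)/2}\Big)\le7k\log(eN/k).
$$

By Cauchy–Schwarz, Lemma 1 applies with $\Lambda=\sqrt{7vk\log(eN/k)}$. ∎

*Proof of Corollary 1.* Take $s^2=v=\nu\rho N/\big(2\sqrt{7Tk\log(eN/k)}\big)$. With probability at least $1-2^{-N}$, either $R^2>v$ or $V>v$. Now

$$
\mathbb E_\mu\|Z-u\|^2=\|u-X\|^2+(V-\|X\|^2).
$$

Both terms are nonnegative. The first is at least $R^2/2-\rho^2$, and the second is at least $V-\rho^2$. Their sum is therefore at least $v/2-\rho^2$. Finally, $8\sqrt7<22$. ∎

### B.2 What a Sparse Investor Can Earn

The next lemma is a form of Maurey's sampling argument (Pisier, 1981).

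**Lemma 2.** *Suppose that $\max_i\Sigma_{ii}\le K$. If a rule holds $w+h$, then $h$ can be replaced by a random $n$-sparse vector at a cost in payoff of at most $(KN/n)\,\mathbb E\|h\|^2$.*

*Proof.* Draw $i_1,\dots,i_n$ uniformly from $\{1,\dots,N\}$, independently of each other and of everything else. Let $\tilde h=(N/n)\sum_jh_{i_j}e_{i_j}$, where the $e_i$ are the coordinate vectors. Its conditional mean is $h$. The payoff therefore falls by exactly $\mathbb E(\tilde h-h)^\top\Sigma(\tilde h-h)$, which is at most $(N/n)\,\mathbb E\sum_i\Sigma_{ii}h_i^2$. ∎

**Lemma 3.** *Let $y\sim\mathcal N(a,I_N)$. Let $\psi$ keep the $m$ coordinates of $y$ that are largest in absolute value, and set the others to zero. Write $\Phi(a)=\mathbb E\|\psi\|^2$ and $\Gamma(a)=\mathbb E\langle\psi,a\rangle$.*

*(i) $\Gamma(a)\ge0$ and $(m/N)\|a\|^2\le\Phi(a)\le d_m+2\Gamma(a)$.*

*(ii) If $0<\epsilon\le1/20$, $\epsilon^{-2}\le m<N$ and $0\le t\le\frac\epsilon2\sqrt{mN/d_m}$, then*

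$$
\Gamma(a)\ge(1-3\epsilon)\frac{d_m}N\big(2t\|a\|-t^2\big).
$$

*(iii) If the rows of $U$ have squared norm at most $K/N$, then*

$$
(N/K)\,\mathbb E\|U^\top\psi\|^2\le\min\big\{m\Phi(a),\ 8d_m(1+\Gamma(a))\big\}.
$$

*Proof.* *Part (i).* The function $\|\psi\|^2=\max_{|A|=m}\|y_A\|^2$ is convex and even in $y$, with gradient $2\psi$ almost everywhere. So $\Phi$ is convex and even, and $2\Gamma(a)=\langle\nabla\Phi(a),a\rangle$. Consequently

$$
0\le\Phi(a)-\Phi(0)\le2\Gamma(a),\qquad \Gamma(ca)/c\ \text{ is nondecreasing in }c>0. \tag{6}
$$

With $z=z_{m/N}$ we have $\|\psi\|^2\le mz^2+\sum_i(y_i^2-z^2)_+$. At $a=0$ the right side has mean $d_m$, so $\Phi(0)\le d_m$. The lower bound on $\Phi$ follows from $\|\psi\|^2\ge(m/N)\|y\|^2$.

*Part (ii), Step 1: a coordinatewise bound.* Let $G(s)=\mathbb P(\chi_3^2>s)$. Then $G(s)=H(\mathbb P(g_1^2>s))$. Writing $\chi_3^2=\chi_2^2+g_1^2$ gives $G(s)=\mathbb E\min(1,e^{-(s-g_1^2)/2})$. Hence $G(s+\Delta)\ge e^{-\Delta/2}G(s)$ for $\Delta\ge0$.

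Expanding the likelihood ratio in powers of $a_i$ gives the classical identity (Judge and Bock, 1978)

$$
\mathbb E\big[y_i\mathbf 1\{y_i^2>s\}\big]=a_i\sum_{l\ge0}e^{-a_i^2/2}\frac{(a_i^2/2)^l}{l!}\,\mathbb P(\chi^2_{3+2l}>s).
$$

Thus $a_i\mathbb E[y_i\mathbf 1\{y_i^2>s\}]\ge a_i^2G(s)$.

Let $Y_1\ge\dots\ge Y_N$ be the ordered values of $y_i^2$. Coordinate $i$ is kept exactly when $y_i^2$ exceeds the $m$th largest of the other squares. That threshold is independent of $y_i$ and is at most $Y_m$. Therefore

$$
\Gamma(a)\ge\|a\|^2\,\mathbb EG(Y_j)\qquad\text{for every }j\le m. \tag{7}
$$

*Step 2: a small gain implies a nearly unchanged threshold.* Suppose that $\Gamma(a)\le\epsilon^2m$. Each $y_i^2$ stochastically dominates $\chi_1^2$. We can therefore couple $y$ with independent $\chi^2_1$ variables whose ordered values $Y_j^0$ satisfy $\Delta_j:=Y_j-Y_j^0\ge0$. By (6),

$$
\sum_{j\le m}\mathbb E\Delta_j=\Phi(a)-\Phi(0)\le2\epsilon^2m .
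$$

The interval $[(1-\epsilon)m,m]$ contains more than $\epsilon m$ integers. One of them, $j$, has $\mathbb E\Delta_j\le2\epsilon$.

We have $G(Y_j^0)=H(p_j)$, where $p_j$ is the $j$th smallest of $N$ independent uniform variables. Let $D=Np_j/m$. The moments of the beta distribution give $1-\epsilon-1/N\le\mathbb ED\le1$ and $\operatorname{Var}D\le1/m$. Hence

$$
\mathbb E\min(1,D)\ge\mathbb ED-\frac1{2\sqrt m}\ge1-2\epsilon .
$$

Since $H$ is increasing and concave, $H(p_j)\ge(d_m/N)\min(1,D)$. It follows that

$$
\mathbb EG(Y_j)\ge\frac{d_m}N\,\mathbb E\big[\min(1,D)e^{-\Delta_j/2}\big]\ge\frac{d_m}N\Big(1-2\epsilon-\tfrac12\mathbb E\Delta_j\Big)\ge(1-3\epsilon)\frac{d_m}N .
$$

*Step 3: all values of $a$.* Let $a_0=\epsilon\sqrt{mN/d_m}$. For $\|a\|\le a_0$ we have $\Gamma(a)\ge(1-3\epsilon)(d_m/N)\|a\|^2$. This follows from (7) and Step 2 if $\Gamma(a)\le\epsilon^2m$, and from $(d_m/N)\|a\|^2\le\epsilon^2m$ otherwise. The monotonicity in (6) extends it to

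$$
\Gamma(a)\ge(1-3\epsilon)(d_m/N)\,\|a\|\min(\|a\|,a_0)\qquad\text{for all }a.
$$

For $t\le a_0/2$, we have $\|a\|\min(\|a\|,a_0)\ge2t\|a\|-t^2$.

*Part (iii).* The first bound is Cauchy–Schwarz. For the second, condition on $|y_1|,\dots,|y_N|$. This fixes the kept set $A$, and the signs of the $y_i$ are independent with means $\tanh(a_i|y_i|)$. Let $S=\sum_{i\in A}\tanh^2(a_i|y_i|)$. Splitting into conditional variance and squared conditional mean gives

$$
\mathbb E\|U^\top\psi\|^2\le(K/N)\,\mathbb E\big[\|\psi\|^2(1+S)\big].
$$

We have $S\le m$. Also $\mathbb ES\le\Gamma(a)$, because $\tanh^2s\le s\tanh s$.

The map $y\mapsto\|\psi\|$ is 1-Lipschitz, so $\operatorname{Var}\|\psi\|\le1$ by the Gaussian Poincaré inequality. Use $\|\psi\|^2\le2\Phi+2(\|\psi\|-\mathbb E\|\psi\|)^2$ and part (i) to obtain

$$
\mathbb E[\|\psi\|^2S]\le2\Phi\min(m,\Gamma)+2m\le2d_m\Gamma+4m\Gamma+2m .
$$

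Add $\Phi\le d_m+2\Gamma$ and use $1\le m\le d_m$. ∎

**Lemma 4.** *Let Assumption 2 hold, let $\mu$ have any law with finite second moment, and write $\bar R=\mathbb ER$. Fix $0<\epsilon\le1/20$ and let $k\ge2\epsilon^{-2}$. Then*

$$
J_k+C_\epsilon\tau\ge c_\epsilon\min\big\{\eta^2\bar R^4,\ (k/N)\bar R^2\big\}. \tag{8}
$$

*If $\Sigma_0$ is diagonal and $\bar R\le\epsilon R_0/4$, then also*

$$
J_k+C_\epsilon\tau\ge\frac{(1-10\epsilon)\,\eta^2\bar R^4}{1+C_\epsilon(1/k+\bar R^2/R_0^2)} . \tag{9}
$$

*Proof.* *Step 1: the rule.* Let $\kappa=\lambda_{\max}(\Sigma_0)\ge1$, $\lambda=\lambda_{\min}(\Sigma_0)/\kappa$ and $\Pi=(\kappa\Omega)^{-1/2}$. Then $\lambda\kappa\Omega\preceq\Sigma\preceq\kappa\Omega$ and $\lambda\ge K^{-2}$. In the diagonal case, $\lambda=1$.

The investor forms $\sqrt T\,\Pi(\widehat\mu-\Sigma\bar x)$ and adds independent $\mathcal N(0,I-\Pi\Sigma\Pi)$ noise. Given $\mu$, the result is $y\sim\mathcal N(a,I)$, where

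$$
a=\sqrt T\,\Pi\Sigma^{1/2}u,\qquad \|a\|^2\ge\lambda TR^2 .
$$

Let $n=\lceil\epsilon k\rceil$ and $m=k-n\ge(1-2\epsilon)k$. Define $\psi$ as in Lemma 3, and write $\bar\Gamma=\mathbb E\Gamma(a)$ and $\bar\Phi=\mathbb E\Phi(a)$.

For a constant $\beta\ge0$, the portfolio $\bar x+\beta\Pi\psi$ has payoff at least $2\beta\bar\Gamma/\sqrt T-\beta^2\bar\Phi$. By (5), it equals $\beta\kappa^{-1/2}\psi+h$, where

$$
h=\bar x-\beta\kappa^{-1/2}UMU^\top\psi,\qquad \|h\|^2\le2K^2\rho^2+2\beta^2\|U^\top\psi\|^2 .
$$

Applying Lemma 2 to $h$ gives a rule with at most $m+n=k$ holdings. Optimizing over $\beta$ yields

$$
J_k+C_\epsilon\tau\ge\frac{\bar\Gamma^2}{TQ},\qquad Q=\bar\Phi+\frac{2KN}n\,\mathbb E\|U^\top\psi\|^2 . \tag{10}
$$

By Lemma 3(i) and (iii), and since $d_k\ge k$,

$$
Q\le C_\epsilon\bar\Phi\qquad\text{and}\qquad Q\le d_k\big[1+C_\epsilon(1+\bar\Gamma)/k\big]. \tag{11}
$$

*Step 2: the gain.* Use Lemma 3(ii) with $t=\sqrt{\lambda T}\min(\bar R,\epsilon R_0/4)$. This value is admissible because $m\ge k/4$ and $d_m\le d_k$. We have $t\le\mathbb E\|a\|$, and concavity gives $d_m\ge(m/k)d_k$. Therefore

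$$
\bar\Gamma\ge\Gamma_0:=(1-5\epsilon)\,\lambda\,\frac{Td_k}N\,\bar R\min(\bar R,\epsilon R_0/4).
$$

*Step 3: proof of (8).* If $\bar\Phi\le2d_k$, then $\bar\Gamma^2/(TQ)\ge c_\epsilon\Gamma_0^2/(Td_k)$. By (3), this is at least the right side of (8).

If $\bar\Phi>2d_k$, Lemma 3(i) gives $\bar\Gamma\ge\bar\Phi/4$ and $\bar\Phi\ge(m/N)\lambda T\bar R^2$. Hence $\bar\Gamma^2/(TQ)\ge c_\epsilon\bar\Phi/T\ge c_\epsilon(k/N)\bar R^2$.

*Step 4: proof of (9).* Insert the second bound of (11) into (10). The result increases in $\bar\Gamma$, so we may replace $\bar\Gamma$ by $\Gamma_0$. In the present case, $\Gamma_0^2/(Td_k)=(1-5\epsilon)^2\eta^2\bar R^4$ and $\Gamma_0/k\le\bar R^2/R_0^2$. ∎

### B.3 The Cube-Root Law

*Proof of Theorem 2.* Let $z=\mathbb ER/R_*$.

*Step 1: upper bounds.* Combine (4) and (8) with $\epsilon=1/20$, divide by $\rho R_*$, and use (3). This gives

$$
\frac{\mathbb EV}{\rho R_*}+c\min\{z^4,\ z^2/\delta^2\}\le2z+C\delta^2 .
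$$

If $z\ge t\max(1,\delta^2)$ for some $t\ge1$, the minimum is at least $tz$ and the right side is at most $(2+C)z$. So $z\le C\max(1,\delta^2)$. The bound on $\mathbb EV$ follows from the same display.

*Step 2: lower bound.* Let $v=t\rho R_*\max(1,\delta^2)$. By Markov's inequality, $\mathbb P(V>v)\le C/t$. Let $s=c\rho/(\eta\sqrt v)$, with $c$ small enough that the bound in Theorem 1 is at most $2^{-N}$. By (3), $s=c\min(R_*,R_0)/\sqrt t$. Hence $\mathbb P(R\le s)\le C/t+2^{-N}$, which completes part (a).

*Step 3: the sharp frontier.* Assume the conditions of part (b), so that $\Sigma=\Omega$. By (5),

$$
Z=W-\bar x+UMU^\top Z,\qquad \|W-\bar x\|\le\|Z\| .
$$

Lemma 3(i) at $a=0$ gives $\mathbb E\max_{|A|=k}\|(Og)_A\|^2\le d_k$. Since $W$ is $k$-sparse and $\mathbb Eg=0$,

$$
\mathbb E_\mu\langle Z,Og\rangle\le(\sqrt V+K\rho)\sqrt{d_k}+\sqrt{VL}.
$$

For fixed $s,v>0$ with $s^2v<1$, Lemma 1 and (3) now give

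$$
\mathbb P(R\le sR_*,\ V\le v\rho R_*)\le\left(\frac s\nu\Big[\big(1+\sqrt{L/d_k}\big)\sqrt v+K\sqrt{\rho/R_*}\Big]\right)^N\to0. \tag{12}
$$

*Step 4: matching the two bounds.* By Step 1, every subsequence has a further subsequence along which

$$
z\to z_\infty,\qquad \frac{\mathbb EV}{\rho R_*}\to v_\infty,\qquad \frac{\mathbb E\langle X,u\rangle}{\rho R_*}\to q_\infty,
$$

and $(R/R_*,V/(\rho R_*))$ converges in law to a pair $(\mathsf R,\mathsf V)$. Applying (12) for rational $s,v$ shows that $\mathsf R^2\mathsf V\ge1$ almost surely. Fatou's lemma and Jensen's inequality then give $z_\infty\ge\mathbb E\mathsf R>0$ and

$$
v_\infty\ge\mathbb E\mathsf V\ge\mathbb E\mathsf R^{-2}\ge(\mathbb E\mathsf R)^{-2}\ge z_\infty^{-2}. \tag{13}
$$

Since $\mathbb ER=O(R_*)=o(R_0)$, inequality (9) applies eventually for each fixed $\epsilon$. Insert it into (4), divide by $\rho R_*$, pass to the limit, and let $\epsilon\to0$. We obtain

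$$
z_\infty^{-2}+z_\infty^4\le v_\infty+z_\infty^4\le2q_\infty\le2z_\infty .
$$

Thus $(z_\infty^{-1}-z_\infty^2)^2\le0$, so $z_\infty=v_\infty=q_\infty=1$. Equality holds throughout (13). Strict convexity gives $\mathsf R=1$, and then $\mathsf V=1$, almost surely. The subsequence was arbitrary, so the first two limits follow.

Finally, $\rho R-\langle X,u\rangle$ is nonnegative and has mean $o(\rho R_*)$. Hence

$$
\|u/R-X/\rho\|^2\le2-\frac{2\langle X,u\rangle}{\rho R}\xrightarrow{p}0 .
$$

Together with $R/R_*\xrightarrow{p}1$, this gives the last claim. ∎

### B.4 Sharpe Ratios and Incentives

*Proof of Theorem 3.* *Step 1: scales.* Assumption 3 gives $R_0\gtrsim1$, $\tau\to0$ and $k,T\to\infty$. By (3) and $k\le d_k\le N$,

$$
(\rho R_*)^3\le\tau\,\frac{N\rho^2}T\to0,\qquad \Big(\frac\rho{R_*}\Big)^3=\frac{\rho^2k}{NR_0^2}\to0,\qquad TR_*^2\ge T^{1/3}(\rho N)^{2/3}\to\infty .
$$

When $R_*\le1$, we also have $\delta=O(1)$ and so $\tau=O(\rho R_*)$. Therefore

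$$
\omega:=\rho R_*+\tau+1/T=o\big(\min(1,R_*)^2\big).
$$

Theorem 2(a) gives $\min(1,R)\asymp_p\min(1,R_*)$ and $\mathbb EV=O(\omega)$. With (4), it also gives $J_k\le C\omega$.

*Step 2: mispricing along the benchmark is negligible.* Let $u_1=\langle u,\bar u\rangle/\bar\theta$. Its sample analogue $\widehat u_1$ is $\mathcal N(u_1,1/T)$ given $\mu$. The portfolio $(1+\widehat u_1/(2\bar\theta))\bar x$ has payoff $\frac34\mathbb Eu_1^2-\frac1{4T}$. By Lemma 2, making it $k$-sparse costs at most $C\tau(1+\mathbb Eu_1^2)$. Since $\tau\to0$ and $J_k\le C\omega$, we get $\mathbb Eu_1^2=O(\omega)$. Thus both $u_1$ and $\|Z\|$ are $o_p(\min(1,R))$.

*Step 3: angles.* We have

$$
\theta^*=\|\bar u+u\|=(1+o_p(1))\sqrt{\bar\theta^2+R^2},\qquad \theta^*-\theta(W)=\theta^*(1-\cos\phi),
$$

where $\phi$ is the angle between $\bar u+u$ and $\bar u+Z$. Let $\phi_0=\arctan(R/\bar\theta)$. By Step 2, the angle between $\bar u+u$ and $\bar u$ is $(1+o_p(1))\phi_0$, and the angle between $\bar u+Z$ and $\bar u$ is $o_p(\phi_0)$. The triangle inequality for angles gives $\phi=(1+o_p(1))\phi_0$, and the loss formula follows.

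The loss vanishes in probability exactly when $R$ does. By Step 1 this happens exactly when $R_*\to0$, which is (1).

*Step 4: part (b).* The first claim follows from Theorem 2(b). For the second, let $E_A$ be as in the proof of Theorem 1. The maximal Sharpe ratio on $A$ is the length of the projection of $\bar u+u$ onto $\Sigma^{1/2}\mathbb R^A$. Since $\bar u\in E_A$,

$$
\theta^{*2}-\theta_k^{*2}\ge R^2-\max_A\|P_{E_A}u\|^2 .
$$

Fix $t\in(0,1)$. For a unit vector $e$, the cap $\{y\in\mathbb B(\rho):\langle y,e\rangle\ge t\rho\}$ lies in a ball of radius $\rho\sqrt{1-t^2}$. The unit sphere of each $E_A$ has a $\frac12$-net with at most $5^{k+1}$ points. As $k\ll N$ and $\nu\to1$,

$$
\mathbb P\Big(\max_A\|P_{E_A}X\|\ge2t\rho\Big)\le\tbinom Nk5^{k+1}\nu^{-N}(1-t^2)^{N/2}\to0 .
$$

Theorem 2(b) now gives $\max_A\|P_{E_A}u\|=o_p(R)$. Hence $\theta^{*2}-\theta_k^{*2}\ge(1-o_p(1))R^2$, and by Step 2, $\theta_k^*\le\bar\theta+o_p(1+R)$. Dividing by $\theta^*+\theta_k^*$ gives the lower bound on $\theta^*-\theta_k^*$. The upper bound follows from $\theta_k^*\ge\theta(W)$. ∎

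*Proof of Proposition 2.* Let $b$ be the posterior mean of $u$ given the sample. It grows at most linearly in $\widehat\mu$, by (14) below. The best unconstrained rule is $Z=b$, with payoff $J_N=\mathbb E\|b\|^2$.

The portfolio $h=\bar x+\beta\Sigma^{-1/2}b$ has payoff $(2\beta-\beta^2)J_N$, and $\mathbb E\|h\|^2\le2K^2\rho^2+2K\beta^2J_N$. Apply Lemma 2 with $n=k$ and $\beta=(1+2K^2N/k)^{-1}$. This gives

$$
J_k\ge\beta J_N-2K^3\tau .
$$

By (4) and Theorem 2(a), $J_k\le C\rho R_*$. Also $\tau\le C\rho R_*$. Hence $J_N-J_k\le C(N/k)\rho R_*=C\delta^2R_*^2$. ∎

*Proof of Proposition 3.* The stated condition is equivalent to $\rho/\eta\to0$. It is necessary by Corollary 1, since $\rho\to0$.

For sufficiency, let $\gamma=\sqrt{\rho\eta}$. By Proposition 1, the auxiliary economy with supply $\gamma x$ has an equilibrium $(\mu',W')$. This economy satisfies Assumptions 1 and 2, with $\rho'=\gamma\rho$ and $R_*'=\sqrt{\rho/\eta}=o(R_0)$.

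Set $\mu=\mu'+(1-\gamma)\Sigma\bar x$ and $W=W'/\gamma$, where $W'$ is applied to the shifted returns $r_t-(1-\gamma)\Sigma\bar x$. This clears the original market, with $u=u'$ and $Z=Z'/\gamma$. Theorem 2(a) gives $R^2=O_p(\rho/\eta)$ and $\mathbb EV=O(\rho R_*'/\gamma)=O(\rho/\eta)$. Hence $\mathbb E_\mu\|Z-u\|^2\le2V+2R^2\xrightarrow{p}0$. ∎

### B.5 Existence

We use the theorem of Glicksberg (1952). A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

*Proof of Proposition 1.* Write $\tilde\mu=\Sigma^{-1/2}\mu$, $\tilde x=\Sigma^{1/2}x$ and $y=\Sigma^{-1/2}\widehat\mu$. The statistic $y$ is sufficient and has density $\varphi(y-\tilde\mu)$, where $\varphi$ is the $\mathcal N(0,I/T)$ density. For $|A|=k$, let $P_A$ be the projection onto $\Sigma^{1/2}\mathbb R^A$.

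*Step 1: best responses.* Let $\pi$ be a law of $(\tilde x,\tilde\mu)$ with finite second moments, and let $b_\pi(y)$ be the posterior mean of $\tilde\mu$. The likelihood decreases in $\|\tilde\mu-y\|$, so the posterior mean of this distance is at most its prior mean. Hence

$$
\|b_\pi(y)\|\le2\|y\|+\mathbb E_\pi\|\tilde\mu\| . \tag{14}
$$

An optimal rule picks a set $A$ that maximizes $\|P_Ab_\pi(y)\|$ and holds $\Sigma^{1/2}W=P_Ab_\pi(y)$. By (14), it has finite second moments at every $\mu$.

Let $\mathcal Q$ be the set of measurable maps $q=(q_A)$ from $\mathbb R^N$ to probability vectors. In the weak-* topology of $L^\infty$ it is compact, convex and metrizable. Call $q$ *optimal for* $\pi$ if

$$
\int\sum_Aq_A(y)\Big(\max_{A'}\|P_{A'}b_\pi(y)\|^2-\|P_Ab_\pi(y)\|^2\Big)\varphi(y)\,dy=0 .
$$

The optimal $q$ form a nonempty convex set. Define demand by

$$
F_{\pi,q}(\tilde\mu)=\int\sum_Aq_A(y)P_Ab_\pi(y)\,\varphi(y-\tilde\mu)\,dy .
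$$

*Step 2: continuity.* Suppose that $\pi_j\to\pi$ weakly with bounded second moments, $q_j\to q$, and $\tilde\mu_j\to\tilde\mu$. Then $b_{\pi_j}\to b_\pi$ pointwise, since Bayes' formula involves bounded continuous integrands. By (14) and dominated convergence, the factors multiplying $q_A$ in both integrals converge in $L^1$. Thus optimality is preserved in the limit, and $F_{\pi_j,q_j}(\tilde\mu_j)\to F_{\pi,q}(\tilde\mu)$. In particular, demand is continuous and converges uniformly on compact sets.

*Step 3: bounded prices.* Fix $\ell>0$. Let $\mathcal P_\ell$ be the compact convex set of laws with the prescribed $\tilde x$-marginal and $\|\tilde\mu\|\le\ell$. To $(\pi,q)\in\mathcal P_\ell\times\mathcal Q$ assign all pairs $(\pi',q')\in\mathcal P_\ell\times\mathcal Q$ such that $q'$ is optimal for $\pi$ and, $\pi'$-almost surely,

$$
\tilde\mu=\operatorname{proj}_{\mathbb B(\ell)}\big(\tilde\mu+\tilde x-F_{\pi,q}(\tilde\mu)\big). \tag{15}
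$$

By Brouwer's theorem, (15) has a solution for each $\tilde x$. The solution correspondence has closed graph and compact values, so it admits a measurable selection. The assigned sets are therefore nonempty. They are convex, and Step 2 shows that the graph is closed. Let $(\pi_\ell,q_\ell)$ be a fixed point, with demand $F_\ell$.

*Step 4: removing the bound.* By (15), $\tilde x-F_\ell(\tilde\mu)$ is a nonnegative multiple of $\tilde\mu$, and it vanishes if $\|\tilde\mu\|<\ell$. Let $S_\ell=\mathbb E_{\pi_\ell}\|\tilde\mu\|^2$. Twice the optimal expected utility is at most

$$
2\,\mathbb E\langle F_\ell(\tilde\mu),\tilde\mu\rangle\le2\,\mathbb E\langle\tilde x,\tilde\mu\rangle\le2(\bar\theta+\rho)\sqrt{S_\ell}.
$$

The rule that draws $A$ uniformly and holds $\Sigma^{1/2}W=P_Ay$ shows that it is at least $\lambda_0S_\ell-k/T$. Here $\lambda_0$ is the smallest eigenvalue of the average of the $P_A$. It is positive because their ranges span $\mathbb R^N$. So $S_\ell$ is bounded uniformly in $\ell$.

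Along a sequence $\ell\to\infty$, the fixed points converge to some $(\pi,q)$. The law $\pi$ has finite second moments, and $q$ is optimal for $\pi$ by Step 2. Moreover,

$$
\mathbb E_{\pi_\ell}\min\big(1,\|F_\ell(\tilde\mu)-\tilde x\|\big)\le S_\ell/\ell^2\to0 .
$$

By Step 2 and tightness, $F_{\pi,q}(\tilde\mu)=\tilde x$ holds $\pi$-almost surely. This is (2). ∎
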